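\documentclass[manuscript]{acmart}

\newcommand{\mcsg}{\mathit{mcsg}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\FV}{\mathcal{FV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Lpl}{\Lambda_{pl}}
\newcommand{\Llin}{\Lambda_{lin}}
\newcommand{\Lrel}{\Lambda_{rel}}
\newcommand{\Laff}{\Lambda_{\mathit{aff}}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newtheorem{observation}{Observation}
\newtheorem{convention}{Convention}

\begin{document}

\title[Finitely Many or Nothing]{Finitely Many or Nothing: Anti-unification over Substructural Simply-Typed Lambda Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anti-unification (AU) over the simply-typed $\lambda$-calculus is \textit{nullary} once generalization variables may be nested. The known proof instantiates a variable by projections, which discard arguments. We ask which structural rules nullarity needs. We consider every class of terms that contains the planar terms, is closed under substitution, and disregards types and the names of symbols. Inputs, generalizations and substitutions are drawn from the class, generalization variables have order at most $k\geq 2$, and the signature contains two unary constants and a constant of base type. We show that AU is \textit{finitary} when $k$ is below a threshold and \textit{nullary} otherwise. The threshold is $2$ if some term of the class discards an argument, $4$ for the planar terms, and $3$ in all remaining cases, which include the linear $\lambda$-calculus and the $\lambda I$-calculus. Equivalently, AU is finitary exactly when no type of order at most $k$ has two different combinators in the class. In the linear and $\lambda I$ calculi with $k\geq 3$, almost all pairs of words of the same large length, over a fixed alphabet of at least two unary constants, have no minimal complete set of generalizations.
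\end{abstract}

\maketitle

\section{Introduction}

Given two expressions, \emph{anti-unification}~\cite{survey} asks for a third from which both can be recovered by substitution and which retains as much of them as possible. For first-order terms there is always a single best answer~\cite{Plotkin70,Reynolds70}, but it may say very little. For $f(h(a))$ and $h(f(a))$ it is a bare variable. Variables of higher type can say more. The second-order generalization $X(f(Y(a)))$ records that $f$ occurs above $a$ in both terms, and the third-order generalization $F(f,h,a)$ records that both are assembled from $f$, $h$ and $a$. This extra power is wanted for generalizing and replaying proofs~\cite{Pfenning91,HaskerReddy} and for finding analogies~\cite{Krumnack07}.

A best answer still exists for higher-order patterns~\cite{Pfenning91,BKLV17} and for several other variants in which generalization variables are not nested~\cite{CK19}. Cerna and Buran~\cite{CB} showed that with nesting the problem is \emph{nullary}: the terms $\lambda x,y.f(x)$ and $\lambda x,y.f(y)$ have no minimal complete set of generalizations. Their proof isolates a variable $Y$ that stands for the left projection in one input and the right projection in the other. It then replaces $Y(u,v)$ by $Y(Y(u,v),Y(u,v))$. The first step discards arguments and the second copies them, so the proof uses the structural rules of \emph{weakening} and \emph{contraction}. On the other hand, Hasker and Reddy~\cite{HaskerReddy} had shown that complete sets of maximally specific generalizations exist and are computable for second-order \emph{relevant} generalizations. Later second-order algorithms also work with substitutions that keep their arguments~\cite{Krumnack07,BK17}.

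Together, these results suggest that discarding is the cause of nullarity, and that a more careful $\lambda$-calculus might support nested variables at all types. We are not aware of any work that examines this. In this paper, we ask \emph{which structural rules are needed for nullarity}, and we show that none is. The rules only determine the order of variables at which nullarity begins:

\begin{center}
\begin{tabular}{llccc}
\toprule
Calculus & Structural rules & Order $2$ & Order $3$ & Order $\geq 4$ or unbounded\\
\midrule
full & weakening, contraction, exchange & nullary & nullary & nullary\\
affine & weakening, exchange & nullary & nullary & nullary\\
relevant ($\lambda I$) & contraction, exchange & finitary & nullary & nullary\\
linear & exchange & finitary & nullary & nullary\\
planar & none & finitary & finitary & nullary\\
\bottomrule
\end{tabular}
\end{center}

Here the inputs, the generalizations and the substitutions all belong to the calculus, the column bounds the order of the generalization variables, and the signature contains $f$, $h$ and $a$. The word ``linear'' refers to bound variables; generalization variables may be repeated. In the last three rows, every nullary entry is already witnessed by the first-order terms $f(h(a))$ and $h(f(a))$.

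The table is a special case of Theorem~\ref{thm:main}, which covers every \emph{structural class}: every substitution-closed class that contains the planar terms and disregards types and the names of symbols. There are infinitely many such classes, but only the three behaviors shown in the table occur. Moreover, AU is finitary precisely as long as each admitted type has at most one combinator in the class, a property known as \emph{coherence}~\cite{KellyMacLane}. We then turn to individual problems between words in the linear and relevant calculi. There, variables of order three or more never yield a new maximally specific generalization (Theorem~\ref{thm:words}), and for almost all inputs they destroy the minimal complete set (Corollary~\ref{cor:random}).

The first row of the table is in substance the result of~\cite{CB}, and the second-order finitary entries are in substance that of~\cite{HaskerReddy}, although the definitions differ. To our knowledge, the remaining entries and the general classification are new. Like the proof in~\cite{CB}, our nullarity proofs substitute a generalization into one of its own variables. The use of terms that collapse to a unit in both inputs has a first-order precedent in unital AU~\cite{CK20}.

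\section{Preliminaries}

We largely follow the notation of~\cite{CB}. Every simple type has the form $\overline{\tau_n}\to\beta$, short for $\tau_1\to\cdots\to\tau_n\to\beta$, where the base type $\beta$ is its \emph{target} and $n$ is its \emph{arity}. Its \emph{order} is $1$ if $n=0$, and one more than the largest order of the $\tau_i$ otherwise. We fix a base type $\alpha$ and write $A$ for $\alpha\to\alpha$.

We keep \emph{free variables} $X,Y,Z,\ldots$ apart from \emph{bound variables} $x,y,z,\ldots$. A \emph{symbol} is a constant or a free variable. An \emph{expression} is any well-typed $\lambda$-expression. An occurrence of a bound variable is \emph{loose} in an expression if its binder is not part of that expression. A \emph{term} is an expression in $\eta$-long $\beta$-normal form without loose occurrences, and $\Lambda$ is the set of all terms. Equality is modulo $\alpha\beta\eta$-conversion, and we often denote a term by an expression that normalizes to it. A term is \emph{closed} if it has no free variables, and it is a \emph{combinator} if it has no symbols at all.

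We view a normal form $u$ as a tree. Its \emph{nodes} are the occurrences of subexpressions $\phi(r_1,\ldots,r_m)$ of base type, labelled by their heads $\phi$. We write $|u|$ for the number of nodes, $\occ(\phi,u)$ for the number of occurrences of $\phi$, $\#u$ for the number of occurrences of symbols, and $\FV(u)$ for the set of free variables.

Let $I=\lambda x{:}\alpha.x$. If $d$ has type $A$ and the type of $v$ has target $\alpha$, then $d\circ v$ denotes $\lambda\overline z.d(v(\overline z))$, which has the type of $v$. Note that $I\circ v=v$. An empty composite is $I$, and $d^N$ is the $N$-fold composite of $d$. We use the Church numerals $\underline n=\lambda w{:}A.w^n$ and the combinator $B'=\lambda v{:}A.\lambda w{:}A.\,w\circ v$.

An expression is
\begin{itemize}
\item \emph{relevant} if in each of its subexpressions $\lambda x.r$ the variable $x$ occurs in $r$ at least once;
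\item \emph{affine} if it always occurs at most once, and \emph{linear} if it always occurs exactly once;
\item \emph{planar} if it always occurs exactly once, as the rightmost loose occurrence in $r$.
\end{itemize}
Symbols are not constrained. The corresponding sets of terms are $\Lrel$, $\Laff$, $\Llin$ and $\Lpl$. All four properties are preserved by $\beta$-reduction, $\eta$-reduction and $\eta$-expansion; see~\cite{Barendregt} for relevant terms and~\cite{Hasegawa} for planar ones. In a planar term $\lambda\overline{z_n}.b$, the variables $z_1,\ldots,z_n$ occur in $b$ once each and in this order.

\begin{observation}\label{obs:rel}
A relevant expression and its normal form contain the same symbols, and each symbol occurs at least as often in the normal form. For linear expressions it occurs exactly as often. The base types appearing in the types of subexpressions are also the same before and after normalization.
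\end{observation}

This holds because contracting a relevant redex keeps at least one copy of the argument.

\begin{observation}\label{obs:iter}
Let $d=\lambda x.b$ be a term of type $A$ other than $I$. Then the head of $b$ is a symbol. If $x$ occurs in $b$, then the normal form of $d^N(r)$ has at least $N$ occurrences of symbols, for every expression $r$ of type $\alpha$.
\end{observation}

This holds because substituting for the base-type variable $x$ creates no redex. In particular, $I$ is the only combinator of type $A$.

Substitutions map free variables to terms of the same type. They avoid capture and are written in postfix. Let $\cL\subseteq\Lambda$ be a structural class (see Definition~\ref{def:structural}). An \emph{$\cL$-substitution} is a substitution with range in $\cL$. For $g,g'\in\cL$ we write $g\leq_{\cL}g'$, and say that $g'$ is \emph{above} $g$, if $g\theta=g'$ for some $\cL$-substitution $\theta$. This is a quasi-order. Two terms are \emph{equivalent} if each is above the other.

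Let $k\in\{2,3,\ldots\}\cup\{\infty\}$. A \emph{problem} $s\triangleq t$ consists of two closed terms $s,t\in\cL$ of the same type. Its set of \emph{generalizations} $\cG^k_{\cL}(s,t)$ consists of all $g\in\cL$ whose free variables have order at most $k$ and for which there are $\cL$-substitutions with $g\sigma_1=s$ and $g\sigma_2=t$. We call $\sigma_1,\sigma_2$ \emph{witnesses} for $g$. A set $C\subseteq\cG^k_{\cL}(s,t)$ is \emph{complete} if every generalization has a member of $C$ above it. It is a \emph{minimal complete set}, denoted $\mcsg^k_{\cL}(s,t)$, if in addition its members are pairwise incomparable. We say that $(\cL,k)$-anti-unification is
\begin{itemize}
\item \emph{finitary} if every problem has a finite minimal complete set, and some problem has one with at least two members;
\item \emph{nullary} if some problem has no minimal complete set.
\end{itemize}
The order of the inputs is not restricted. For finite $k$ a problem may therefore have no generalization, in which case the empty set is complete.

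A generalization is \emph{maximal} if it is equivalent to every generalization above it. Every member $g$ of a minimal complete set $C$ is maximal, since $g\leq_{\cL}g'\leq_{\cL}g''\in C$ forces $g''=g$. To prove nullarity it is thus enough to find a generalization with no maximal generalization above it.

\section{Results}

\begin{convention}
The signature contains a constant $a$ of type $\alpha$ and distinct constants $f,h$ of type $A$. Apart from this, the signature and the set of base types are arbitrary.
\end{convention}

A structural rule governs how a binder is connected to the occurrences of its variable. It does not look at types or at symbols. We turn this into a definition. The \emph{shape} of a term is obtained from its $\eta$-normal form by forgetting all types and replacing every occurrence of a symbol by the same placeholder.

\begin{definition}[Structural classes]\label{def:structural}
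A set $\cL\subseteq\Lambda$ is a \emph{structural class} if
\begin{itemize}
\item[(S1)] $\Lpl\subseteq\cL$;
\item[(S2)] $u\sigma\in\cL$ whenever $u\in\cL$ and $\sigma$ is an $\cL$-substitution;
\item[(S3)] every term with the same shape as a member of $\cL$ is in $\cL$.
\end{itemize}
\end{definition}

\begin{example}
The sets $\Lpl$, $\Llin$, $\Lrel$, $\Laff$ and $\Lambda$ are structural. So is, for each $d\geq2$, the set of terms in which the number of occurrences bound by each binder is congruent to $1$ modulo $d$. Intersections of structural classes are structural, so every set of combinators generates one.
\end{example}

We use two consequences of the definition throughout. By (S1) and (S2), inserting members of $\cL$ into a planar expression without loose occurrences yields a member of $\cL$. By (S3), if two $\beta$-normal expressions differ only in their types and symbols, and one denotes a member of $\cL$, then so does the other.

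\subsection{Extracting Combinators from Non-planar Terms}

Let $\cL$ be a structural class. A member of $\cL$ may violate planarity only at some deeply nested binder of high type. We show that the violation can always be moved to a combinator of order at most three. The method is a form of B\"ohm's extraction technique~\cite{Barendregt}. The usual selectors are unavailable, because they discard arguments, so we evaluate unwanted subterms to $I$ instead.

Let $\tau^*$ be the result of replacing every base type in $\tau$ by $A$. For $\tau=\overline{\tau_n}\to\beta$ we define planar combinators $\inn_\tau:A\to\tau^*$ and $\out_\tau:\tau^*\to A$ by
\begin{align*}
\inn_\tau&=\lambda w,\overline{v_n}.\;w\circ\out_{\tau_1}(v_1)\circ\cdots\circ\out_{\tau_n}(v_n),\\
\out_\tau&=\lambda v.\;v(\inn_{\tau_1}(I),\ldots,\inn_{\tau_n}(I)).
\end{align*}
The mutual recursion is modelled on normalization by evaluation~\cite{BergerSchwichtenberg}. We omit the subscripts from now on.

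Let $r$ be an expression of type $\tau$ in $\eta$-long $\beta$-normal form. We obtain $r^*$, of type $\tau^*$, by starring all types and replacing each occurrence of a symbol by its own fresh free variable. We obtain $r^\dagger$ from $r^*$ by substituting $\inn(I)$ for all these variables.

\begin{lemma}\label{lem:read}
Let $x_1,\ldots,x_l$ be the loose occurrences in $r$ from left to right, listed with repetitions. For each loose variable $x$ let $d_x$ be an expression of type $A$. Then
$$\out\big(r^\dagger[x:=\inn(d_x)\text{ for all }x]\big)=d_{x_1}\circ\cdots\circ d_{x_l}.$$
\end{lemma}
\begin{proof}
We use induction on $r=\lambda\overline y.\phi(r_1,\ldots,r_m)$. The combinator $\out$ supplies $\inn(I)$ for each $y$ in $\overline y$. Put $d_y=I$ for these variables, and put $d_\phi=I$ if $\phi$ is a symbol. With $r_i'=r_i^\dagger[x:=\inn(d_x)\text{ for all }x]$, the left-hand side equals
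$$\inn(d_\phi)(r_1',\ldots,r_m')=d_\phi\circ\out(r_1')\circ\cdots\circ\out(r_m').$$
Apply the induction hypothesis to each $r_i$ and drop the factors $I$ just introduced.
\end{proof}

\begin{lemma}\label{lem:closure}
The following hold in every structural class $\cL$.
\begin{enumerate}
\item If $\lambda\overline x.r\in\cL$, then deleting some of the binders $\overline x$ and replacing their variables by fresh free variables gives a member of $\cL$.
\item If $\lambda\overline x.\phi(r_1,\ldots,r_m)\in\cL$, where $\phi$ is a symbol and the variables $\overline x$ occur only in $r_j$, then $\lambda\overline x.r_j\in\cL$.
\item If $\lambda\overline{x_n}.r\in\cL$, and the loose occurrences in $r$ are $x_{i_1},\ldots,x_{i_l}$ from left to right, then $\lambda\overline{w_n}.\,w_{i_1}\circ\cdots\circ w_{i_l}\in\cL$, where each $w_i$ has type $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\overline{x}'$ list the retained variables. Let $u_i$ be $x_i$ if $x_i$ is retained and a fresh free variable otherwise. Substitute $\lambda\overline x.r$ for $W$ in the planar term $\lambda\overline x'.W(\overline u)$.

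(2) Let $\tau_i$ be the type of $r_i$, and let $H$ be a fresh variable of type $\tau_1^*\to\cdots\to\tau_m^*\to\tau_j^*$. By (S3), $\lambda\overline x.H(r_1^*,\ldots,r_m^*)\in\cL$. A planar substitution turns $r_i^*$ into $r_i^\dagger$ for every $i\neq j$ and leaves $r_j^*$ unchanged. Whatever $\tau_j$ is, $\tau_j^*$ is a function type whose domain and codomain both have target $\alpha$. We can therefore substitute for $H$ the planar combinator
$$\lambda\overline{v_m},y.\;\out(v_1)\circ\cdots\circ\out(v_{j-1})\circ v_j\big(\out(v_{j+1})\circ\cdots\circ\out(v_m)\circ y\big).$$
For $i\neq j$ the expression $r_i$ has no loose occurrences, so $\out(r_i^\dagger)=I$ by Lemma~\ref{lem:read}. The result is thus $\lambda\overline x,y.r_j^*(y)=\lambda\overline x.r_j^*$. It lies in $\cL$ and has the shape of $\lambda\overline x.r_j$.

(3) By (S3) and (S2), $\lambda\overline{x_n}.r^\dagger\in\cL$. Substitute it for $W$ in the planar term $\lambda\overline{w_n}.\out(W(\inn(w_1),\ldots,\inn(w_n)))$ and apply Lemma~\ref{lem:read}.
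\end{proof}

\begin{lemma}\label{lem:extract}
Let $\cL$ be a structural class.
\begin{enumerate}
\item If some binder in a member of $\cL$ binds exactly $n\geq0$ occurrences, then $\underline n\in\cL$.
\item If $\cL$ contains a linear term that is not planar, then $B'\in\cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the given member of $\cL$ as $u=\lambda\overline x.\phi(r_1,\ldots,r_m)$. Both parts are proved by induction on $|u|$.

(1) Suppose the binder is among $\overline x$. Remove the other binders of $\overline x$ by Lemma~\ref{lem:closure}(1). Then Lemma~\ref{lem:closure}(3) gives $\underline n$. Otherwise the binder lies in some $r_j$. Remove all of $\overline x$, after which the head is a symbol, and pass to the $j$-th argument by Lemma~\ref{lem:closure}(2). This gives a smaller member of $\cL$ with a binder of $n$ occurrences.

(2) As $u$ is linear but not planar, it has a subexpression $\lambda y.v$ such that some variable $x$, bound above $\lambda y$, occurs in $v$ to the right of $y$. There are three cases.
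\begin{itemize}
\item Both $x$ and $y$ are among $\overline x$. Remove the other binders of $\overline x$. This leaves $\lambda x,y.r$ with $y$ to the left of $x$ in $r$, and Lemma~\ref{lem:closure}(3) gives $B'$.
\item Only $x$ is among $\overline x$. Then $\lambda y.v$ lies in some $r_j$, and so does the only occurrence of $x$. Remove the other binders of $\overline x$. The head is now a symbol, and Lemma~\ref{lem:closure}(2) gives a smaller linear non-planar member of $\cL$.
\item Neither is among $\overline x$. Then both binders lie in the same $r_j$. Remove all of $\overline x$ and apply Lemma~\ref{lem:closure}(2), with the same outcome.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:cases}
Let $\cL$ be a structural class.
\begin{enumerate}
\item If $\cL\not\subseteq\Lrel$, then $\cL$ contains $\lambda x.a$, $\lambda x,y.x$ and $\lambda x,y.y$, with $x$ and $y$ of type $\alpha$.
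\item If $\cL\subseteq\Lrel$ and $\cL\neq\Lpl$, then $\cL$ contains $B'$ or some $\underline n$ with $n\geq2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (2) is immediate from Lemma~\ref{lem:extract}. In part (1), that lemma gives $\underline0\in\cL$, which has the shape of $\lambda x,y.y$. Substituting the latter for $W$ in the planar terms $\lambda x.W(x,a)$ and $\lambda w,x,y.w(W(x,y))$ gives $\lambda x.a$ and $\lambda w,x,y.w(y)$. The last term has the shape of $\lambda x,y.x$.
\end{proof}

\subsection{Finitarity}

Let $g$ be a relevant term whose free variables have order at most three. A node of $g$ is \emph{flexible} if it has the form
\begin{equation}\label{eq:flex}
X(\lambda\overline y_1.r_1,\ldots,\lambda\overline y_n.r_n),
\end{equation}
where $X$ is a free variable and the $r_i$ have base type. The lists $\overline y_i$ may be empty. Their members have base type, and we call them \emph{local variables}. A node is \emph{rigid} if it is neither flexible nor a local variable.

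Let $\sigma$ be a substitution, and write $X\sigma=\lambda\overline{z_n}.b$ with $b$ of base type. We call the $z_i$ \emph{parameters}. The \emph{weight} $\wt(X\sigma)$ is the number of nodes of $b$ that are not labelled by a parameter.

\begin{lemma}\label{lem:count}
Let $g$ be as above, and let $\sigma$ be a $\Lrel$-substitution. If $g$ has $R$ rigid nodes, then
$$R+\sum_{X\in\FV(g)}\occ(X,g)\,\wt(X\sigma)\;\leq\;|g\sigma|.$$
Moreover, each list $\overline y_i$ at a flexible node of $g$ has length at most $|g\sigma|$.
\end{lemma}
\begin{proof}
For a node $r$ of $g$, let $\hat r$ be the normal form of $r\sigma$. If $r$ is not flexible, then $\hat r$ is obtained by replacing each child $r_i$ by $\hat r_i$. If $r$ is the node~\eqref{eq:flex} and $X\sigma=\lambda\overline{z_n}.b$, then $\hat r$ is obtained from $b$ by replacing each $z_i(\overline v)$ by $\hat r_i[\overline y_i:=\overline v]$, innermost first. No redex arises, since the variables $\overline y_i$ have base type.

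By relevance, every $z_i$ occurs in $b$, and every variable of $\overline y_i$ occurs in $\hat r_i$. Hence $\hat r$ contains a separate copy of every node counted by $\wt(X\sigma)$. It also contains a separate copy of every node of every $\hat r_i$, except for the leaves $\overline y_i$, which are replaced by nonempty trees.

By induction on $r$, the number of nodes of $\hat r$ that are not local variables is therefore at least the number of rigid nodes of $r$ plus $\sum_X\occ(X,r)\wt(X\sigma)$. At the root this is the first claim. The same description gives $|\hat r_i|\leq|\hat r|$ for every child $r_i$ of every node $r$. Thus $|\hat r_i|\leq|g\sigma|$, and the second claim follows because all of $\overline y_i$ occur in $\hat r_i$.
\end{proof}

Lemma~\ref{lem:count} does not yet bound $|g|$. A variable may have weight zero under both witnesses, or it may have many arguments such as $I$ that leave no trace in the inputs. The following definition excludes both situations. It plays the role that tightness plays in~\cite{CB}.

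\begin{definition}
Let $g$ be a generalization with witnesses $\sigma_1,\sigma_2$, and put $\omega_X=\wt(X\sigma_1)+\wt(X\sigma_2)$. We call $g$ \emph{reduced} for these witnesses if every $X\in\FV(g)$ has $\omega_X\geq1$ and has at most $\omega_X$ parameters of function type.
\end{definition}

\begin{lemma}\label{lem:reduced}
Suppose that $\cL\subseteq\Lrel$ is structural and $k=2$, or that $\cL=\Lpl$ and $k=3$. Then above every $g\in\cG^k_{\cL}(s,t)$ there is a generalization that is reduced for some witnesses.
\end{lemma}
\begin{proof}
We use induction on the sum, over all $X\in\FV(g)$, of one plus the arity of $X$. Fix witnesses, suppose that $X$ violates the definition, and write $X\sigma_j=\lambda\overline{z_n}.b_j$.

\smallskip\noindent\underline{Case 1: $X$ has more than $\omega_X$ parameters of function type.}
Then $X$ has order three, so $\cL=\Lpl$. Read the nodes of $b_j$ from left to right. The parameters appear once each, in the order $z_1,\ldots,z_n$. If $z_i$ has function type, then the next node is the root of its first argument. That node is either labelled by $z_{i+1}$ or counted by $\wt(X\sigma_j)$, and different $i$ give different nodes. Hence some $z_i$ of function type is followed by $z_{i+1}$ in both $b_1$ and $b_2$. The arguments of $z_i$ have base type, so each $b_j$ contains a subexpression $z_i(z_{i+1}(\overline v),\overline v')$.

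Replace this subexpression by $z(\overline v,\overline v')$, where $z$ is new, and call the result $b_j'$. The type of $z$ is determined by the types of $z_i$ and $z_{i+1}$, and has order at most two. For a fresh variable $X'$, which has order at most three, put
\begin{align*}
\xi&=\{X\mapsto\lambda\overline{z_n}.X'(z_1,\ldots,z_{i-1},\;\lambda\overline y,\overline y'.z_i(z_{i+1}(\overline y),\overline y'),\;z_{i+2},\ldots,z_n)\},\\
\sigma_j'&=\sigma_j\cup\{X'\mapsto\lambda z_1,\ldots,z_{i-1},z,z_{i+2},\ldots,z_n.b_j'\}.
\end{align*}
These substitutions are planar, and $X\xi\sigma_j'=X\sigma_j$. So $g\xi$ is a generalization above $g$. The arity of $X'$ is $n-1$, and the induction hypothesis applies.

\smallskip\noindent\underline{Case 2: Case 1 does not hold, and $\omega_X=0$.}
Then all parameters have base type, and $b_j$ consists of parameters only. So $b_j$ is a single parameter. By relevance, $X\sigma_1=X\sigma_2=\lambda z.z$. Hence $g\{X\mapsto\lambda z.z\}$ is a generalization above $g$, and the induction hypothesis applies.
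\end{proof}

\begin{lemma}\label{lem:finitary}
Under the hypotheses of Lemma~\ref{lem:reduced}, $(\cL,k)$-anti-unification is finitary. The members of $\mcsg^k_{\cL}(s,t)$ can be chosen with at most $(|s|+|t|+1)^2$ nodes. If membership in $\cL$ is decidable, then this set is computable.
\end{lemma}
\begin{proof}
Let $g$ be reduced, and put $n=|s|+|t|$. By Lemma~\ref{lem:count}, $g$ has at most $|s|$ rigid nodes, and $\sum_X\occ(X,g)\,\omega_X\leq n$. It therefore has at most $n$ flexible nodes and at most $n$ nonempty lists $\overline y_i$, each of length at most $|s|$. Local variables exist only when $k=3$, and then each occurs once. Thus $|g|\leq|s|+n+n|s|\leq(n+1)^2$.

A relevant term has no more binders than nodes. Since each of its variables labels some node, all its types are determined, from the leaves upwards, by the base types of its nodes. By Observation~\ref{obs:rel}, the constants and base types of $g$ occur in $s$. So there are only finitely many generalizations with at most $(n+1)^2$ nodes, up to renaming. By Lemma~\ref{lem:reduced} they form a complete set, and a finite complete set contains a minimal one.

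To compute it, we only need to decide $g\leq_{\cL}u$ when the free variables of $g$ have order at most $k$. Suppose that $g\sigma=u$ and that $X\in\FV(g)$ has arity $m$. The symbols and base types of $X\sigma$ occur in $u$, and $|X\sigma|\leq|u|+m$. In the planar case this bound follows from Lemma~\ref{lem:count}. For $k=2$ it holds because, at a node $r$ labelled by $X$, the tree $\hat r$ arises from the body of $X\sigma$ by replacing leaves by trees. So a finite search suffices.

It remains to find a problem that needs two generalizations. Both $X(f(Y(a)))$ and $X(h(Y(a)))$ generalize $f(h(a))\triangleq h(f(a))$. If some generalization were above both, then so would be a reduced one, say $g$. By Observation~\ref{obs:rel}, $g$ contains $f$, $h$ and $a$, so it has at least three rigid nodes. Both inputs have three nodes, so Lemma~\ref{lem:count} makes all weights zero. As $g$ is reduced, it is closed. This is impossible, because the inputs differ.
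\end{proof}

\subsection{Nullarity}

We begin with the classes that can discard an argument. The substitution used in~\cite{CB} copies its arguments and need not belong to such a class, so we use iteration in its place.

\begin{lemma}\label{lem:erasing}
Let $\cL$ be a structural class containing $\lambda x{:}\alpha.a$, and let $k\geq2$. Then $\cG^k_{\cL}(\lambda x.x,\lambda x.a)$ is nonempty and has no maximal element.
\end{lemma}
\begin{proof}
The set contains $\lambda x.X(x)$. Let $g$ be any member, with witnesses $\sigma_1,\sigma_2$. The heads of the inputs differ, so $g=\lambda x.Z(\overline r)$ for some free variable $Z$. Since $g\sigma_1=I$, the variable $x$ occurs in $\overline r$. Choose $N>\#g$ and consider the $\cL$-substitution $\rho=\{Z\mapsto g^N\circ Z\}$. Then $g\rho=\lambda x.g^N(v)$ with $v=Z(\overline r\rho)$.

From $g\sigma_1=I$ we get $\rho\sigma_1=\sigma_1$, and so $g\rho\sigma_1=I$. From $g\sigma_2=\lambda x.a$ we get $g\rho\sigma_2=\lambda x.a$. Hence $g\rho$ is a generalization above $g$. Suppose that $g\rho\theta=g$, and put $d=g\theta=\lambda y.b$. Then $g=\lambda x.d^N(v\theta)$, and each possibility for $d$ is contradictory:
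\begin{itemize}
\item If $y$ does not occur in $b$, then $x$ does not occur in the body of $g$.
\item If $d=I$, then $\rho\theta=\theta$. So $g=g\rho\theta=g\theta=I$, although $g$ contains $Z$.
\item Otherwise $\#g\geq N$ by Observation~\ref{obs:iter}.\qedhere
\end{itemize}
\end{proof}

The proof never uses that $\sigma_1$, $\sigma_2$ and $\theta$ are $\cL$-substitutions. So confining only the generalizations to a structural class, with arbitrary inputs and substitutions, gives a nullary problem for every $k\geq2$, even when the class is $\Lpl$. This is the reason for restricting substitutions as well.

Now let $\cL\subseteq\Lrel$. Nothing can be discarded here, but a term with free variables may still become $I$ under both witnesses.

\begin{example}
In $\Llin$, the term $F(f,h,a)$ generalizes $f(h(a))\triangleq h(f(a))$, with $F$ standing for $\lambda v,w.v\circ w$ and for $B'$. The term $e=F(I,I)$ becomes $I$ under both witnesses. Applying $\{F\mapsto e\circ F\}$ repeatedly gives the generalizations
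$$F(f,h,a),\qquad e(F(f,h,a)),\qquad e^3(F(f,h,a)),\qquad e^7(F(f,h,a)),\qquad\ldots$$
This chain is strictly increasing. A substitution leading back would have to map $F$ to a term containing $F$, and by Observation~\ref{obs:rel} it could not lower the number of occurrences of $F$.
\end{example}

A chain alone does not prove nullarity, since it could have a maximal generalization above it. The next lemma shows what maximality would require.

\begin{lemma}\label{lem:unit}
Let $\cL\subseteq\Lrel$ be structural, and let $g\in\cG^k_{\cL}(s,t)$ be maximal, with witnesses $\sigma_1,\sigma_2$. Let $e\in\cL$ have type $A$, with $\FV(e)\subseteq\FV(g)$ and $e\sigma_1=e\sigma_2=I$. Then there is an $\cL$-substitution $\theta$ such that $g\theta=g$ and $X\theta$ is a combinator for every $X\in\FV(e)$.
\end{lemma}
\begin{proof}
If $e=I$, take the identity. Otherwise the head of the body of $e$ is a symbol. It is not a constant, because $e\sigma_1=I$. So it is a variable $Z\in\FV(g)$ with target $\alpha$. Choose $N>\#g$ and put $\rho=\{Z\mapsto e^N\circ Z\}$. This is an $\cL$-substitution with $\rho\sigma_1=\sigma_1$ and $\rho\sigma_2=\sigma_2$, and it introduces no new free variables. So $g\rho\in\cG^k_{\cL}(s,t)$. By maximality, $g\rho\theta=g$ for some $\cL$-substitution $\theta$.

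We have $Z\rho\theta=(e\theta)^N\circ Z\theta$, and $e\theta$ is relevant. If $e\theta\neq I$, then $\#(Z\rho\theta)\geq N$ by Observation~\ref{obs:iter}. As $Z$ occurs in $g$, Observation~\ref{obs:rel} then gives $\#g=\#(g\rho\theta)\geq N$, a contradiction. Hence $e\theta=I$. It follows that $\rho\theta=\theta$, and so $g\theta=g$. Finally, any symbol of $X\theta$ with $X\in\FV(e)$ would survive in $e\theta=I$, so there is none.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $\cL\subseteq\Lrel$ be structural. Let $M_1,M_2\in\cL$ be combinators of the same type $\tau_1\to\cdots\to\tau_l\to A$, of order at most $k$. Let $\overline p$ and $\overline q$ be lists of closed members of $\cL$ such that
$$M_1(\overline p)=M_2(\overline p)=I,\qquad s=M_1(\overline q,a),\qquad t=M_2(\overline q,a),\qquad s\neq t.$$
Then $\mcsg^k_{\cL}(s,t)$ does not exist.
\end{lemma}
\begin{proof}
Choose $m>\max(\#s,\#t)$, let $F$ be a free variable of the type of $M_1$, and put
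$$g_0=F(\overline p)^m\big(F(\overline q,a)\big).$$
This is a generalization, with witnesses $\{F\mapsto M_1\}$ and $\{F\mapsto M_2\}$. Suppose that some maximal generalization $g$, with witnesses $\sigma_1,\sigma_2$, is above $g_0$. Then $g=e^m(G(\overline q,a))$ for some $G\in\cL$, where $e=G(\overline p)\in\cL$. By Observation~\ref{obs:rel}, $\FV(e)=\FV(G)=\FV(g)$.

The term $s=g\sigma_1$ has the form $(e\sigma_1)^m(v)$ and has fewer than $m$ occurrences of symbols. So $e\sigma_1=I$ by Observation~\ref{obs:iter}. In the same way, $e\sigma_2=I$. Lemma~\ref{lem:unit} now provides a substitution $\theta$ that fixes $g$ and maps all its free variables to combinators. Thus $g=g\theta$ is closed, which contradicts $s\neq t$.
\end{proof}

In Lemma~\ref{lem:unit}, the terms $g$ and $g\rho$ have the same witnesses. Lemma~\ref{lem:pair} therefore remains true if a generalization is taken to include its witnesses and comparisons must commute with them, as in categorical treatments of AU.

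\begin{corollary}\label{cor:nullary}
Let $\cL\subseteq\Lrel$ be structural. The following problems have no minimal complete set:
\begin{enumerate}
\item $f(h(a))\triangleq h(f(a))$, if $B'\in\cL$ and $k\geq3$;
\item $f(a)\triangleq f^n(a)$, if $\underline n\in\cL$, $n\geq2$ and $k\geq3$;
\item $f(h(a))\triangleq h(f(a))$, if $k\geq4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:pair} to the following data.
\begin{center}
\begin{tabular}{llllll}
\toprule
 & Type & $M_1$ & $M_2$ & $\overline p$ & $\overline q$\\
\midrule
(1) & $A\to A\to A$ & $\lambda v,w.\,v\circ w$ & $B'$ & $I,\ I$ & $f,\ h$\\
(2) & $A\to A$ & $\underline1$ & $\underline n$ & $I$ & $f$\\
(3) & $(A\to A)\to A\to A$ & $\lambda v,w.\,v(I)\circ w$ & $\lambda v,w.\,v(w)$ & $\lambda w.w,\ I$ & $\lambda w.w\circ f,\ h$\\
\bottomrule
\end{tabular}
\end{center}
The types have orders $3$, $3$ and $4$, and all terms in the table other than $B'$ and $\underline n$ are planar. In particular, the combinators in row (3) have the long forms
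$$\lambda v,w,x.\,v(\lambda y.y,\,w(x))\qquad\text{and}\qquad\lambda v,w,x.\,v(\lambda y.w(y),\,x).$$
They map $\overline q$ to $f\circ h$ and $h\circ f$ respectively, and both map $\overline p$ to $I$. Rows (1) and (2) are immediate.
\end{proof}

The pair in row (3) is close to the planar encoding of the Booleans due to Nguy\~{\^e}n; see~\cite{DMNZ}. We can now determine the type of every structural class at every order.

\begin{theorem}\label{thm:main}
Let $\cL$ be a structural class over a signature containing $a:\alpha$ and distinct $f,h:\alpha\to\alpha$, and let $2\leq k\leq\infty$. Put
$$\kappa(\cL)=\begin{cases}2&\text{if }\cL\not\subseteq\Lrel,\\ 3&\text{if }\cL\subseteq\Lrel\text{ and }\cL\neq\Lpl,\\ 4&\text{if }\cL=\Lpl.\end{cases}$$
Then $(\cL,k)$-anti-unification is finitary if $k<\kappa(\cL)$ and nullary if $k\geq\kappa(\cL)$. Equivalently, it is finitary if and only if $\cL$ contains at most one combinator of each type of order at most $k$.
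\end{theorem}
\begin{proof}
The cases with $k<\kappa(\cL)$ are those of Lemma~\ref{lem:finitary}. Let $k\geq\kappa(\cL)$. If $\kappa(\cL)=2$, nullarity follows from Corollary~\ref{cor:cases}(1) and Lemma~\ref{lem:erasing}. If $\kappa(\cL)=3$, it follows from Corollary~\ref{cor:cases}(2) and Corollary~\ref{cor:nullary}(1) and (2). If $\kappa(\cL)=4$, it follows from Corollary~\ref{cor:nullary}(3).

For the last statement, note that $\cL$ contains two different combinators of one type of order $\kappa(\cL)$. They are the projections of Corollary~\ref{cor:cases}(1), or one of the pairs $M_1,M_2$ above. This cannot happen at a lower order. A relevant combinator of order at most two is an identity $\lambda z.z$. The body of a planar combinator $\lambda\overline{z_n}.b$ of order at most three contains no binder, and its nodes read $z_1,\ldots,z_n$ from left to right. The type fixes the arities of the $z_i$, and so it determines $b$.
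\end{proof}

\subsection{Problems between Words}

Theorem~\ref{thm:main} needs only one problem without a minimal complete set. One might hope that such problems are rare, and that elsewhere higher-order variables provide better answers. For words, both hopes fail.

A \emph{word} is a term $\phi_1\circ\cdots\circ\phi_l$, where $l\geq0$ and each $\phi_i$ is a symbol of type $A$. The free variables of a word have order two.

\begin{theorem}\label{thm:words}
Let $\cL\in\{\Llin,\Lrel\}$, let $3\leq k\leq\infty$, and let $s,t$ be closed words. Then every maximal element of $\cG^k_{\cL}(s,t)$ is equivalent to a word. Consequently, either $\mcsg^k_{\cL}(s,t)$ does not exist, or the finite set $\mcsg^2_{\cL}(s,t)$ is also minimal and complete at order $k$.
\end{theorem}
\begin{proof}
Let $g$ be maximal, with witnesses $\sigma_1,\sigma_2$, and let $X\in\FV(g)$. By Observation~\ref{obs:rel}, $X$ has target $\alpha$, the terms $X\sigma_1$ and $X\sigma_2$ are closed, and all constants in these terms and in $g$ have type $A$.

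We first move the constants of the witnesses into second-order variables. Let $c_1,\ldots,c_m$ be the occurrences of constants in $X\sigma_1$, and let $d_1,\ldots,d_n$ be those in $X\sigma_2$. Obtain $u_1$ from $X\sigma_1$ by replacing each occurrence $c_i$ by a new bound variable $v_i$. Obtain $u_2$ from $X\sigma_2$ by replacing each $d_j$ by a new bound variable $w_j$. Take fresh variables $Y_1,\ldots,Y_m,Z_1,\ldots,Z_n$ of type $A$ and a fresh variable $X'$. Put $X\xi=X'(\overline{Y_m},\overline{Z_n})$, and define
\begin{align*}
X'\sigma_1'&=\lambda\overline{v_m},\overline{w_n}.\;w_1\circ\cdots\circ w_n\circ u_1,& Y_i\sigma_1'&=c_i,& Z_j\sigma_1'&=I,\\
X'\sigma_2'&=\lambda\overline{v_m},\overline{w_n}.\;v_1\circ\cdots\circ v_m\circ u_2,& Y_i\sigma_2'&=I,& Z_j\sigma_2'&=d_j.
\end{align*}
Do this for every $X\in\FV(g)$, with different fresh variables each time. The resulting $\xi$, $\sigma_1'$ and $\sigma_2'$ are $\cL$-substitutions, with $X\xi\sigma_1'=X\sigma_1$ and $X\xi\sigma_2'=X\sigma_2$. Since $k\geq3$, each $X'$ has order at most $k$. So $g_1=g\xi$ is a generalization above $g$. It is therefore equivalent to $g$ and maximal.

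Let $e\in\cL$ be obtained from $g_1$ by replacing all constants and all variables $Y_i,Z_j$ by $I$. Its free variables are exactly the variables $X'$. Both new witnesses map these to combinators, so $e\sigma_1'$ and $e\sigma_2'$ are combinators of type $A$, and hence equal to $I$. Lemma~\ref{lem:unit} gives a substitution $\theta$ with $g_1\theta=g_1$ that maps every $X'$ to a combinator. Let $g_2$ be the result of applying $\theta$ to the variables $X'$ in $g_1$ and to no others. Then $g_2$ is above $g_1$, and $g_2\theta=g_1\theta=g_1$. So $g_2$ is equivalent to $g$. It is a term of type $A$ whose symbols all have type $A$, that is, a word.

If $\mcsg^k_{\cL}(s,t)$ exists, then above every generalization there is a maximal one. Hence there is a second-order one above it, and so a member of $\mcsg^2_{\cL}(s,t)$.
\end{proof}

\begin{example}
The second alternative can occur with more than one generalization. In $\Llin$, the problem $f\triangleq f\circ f$ has the minimal complete set $\{f\circ Z,\ Z\circ f\}$ at every order $k\geq2$. The two terms are incomparable generalizations. Let $g$ be any generalization. If $g$ contains $f$, then by Observation~\ref{obs:rel} it contains $f$ exactly once, and $\sigma_2$ supplies the other occurrence. Writing $Z$ for $f$ in $\sigma_2$ then maps $g$ to one of the two terms. If $g$ does not contain $f$, then writing $Z\circ f$ for $f$ in $\sigma_1$ maps $g$ to $Z\circ f$.
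\end{example}

\begin{corollary}\label{cor:random}
Let $\cL\in\{\Llin,\Lrel\}$ and $3\leq k\leq\infty$.
\begin{enumerate}
\item Let $s,t$ be closed words, and put $m=\sum_c\min(\occ(c,s),\occ(c,t))$, where $c$ ranges over the constants. If $s$ and $t$ have no common subsequence of length $m$, then $\mcsg^k_{\cL}(s,t)$ does not exist.
\item Let $s,t$ be independent, uniformly random words of length $n$ over a fixed set of $q\geq2$ constants of type $A$. The probability that $\mcsg^k_{\cL}(s,t)$ exists tends to $0$ as $n\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Let $c_1,\ldots,c_m$ list the common constants with their multiplicities. Then $F(c_1,\ldots,c_m)$ is a generalization with $F$ of order three. Linear witnesses are obtained by abstracting the corresponding occurrences in $s$ and in $t$. By Theorem~\ref{thm:words}, a maximal generalization above it may be taken to be a word. That word has at least $m$ occurrences of constants by Observation~\ref{obs:rel}, and they form a common subsequence of $s$ and $t$. So there is no such generalization.

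(2) Let $d=\lceil n^{2/3}\rceil$. Each difference $\occ(c,s)-\occ(c,t)$ has mean $0$ and variance at most $n$, so the expectation of $n-m$ is at most $q\sqrt n$. By Markov's inequality, $m\geq n-d$ with probability tending to $1$. The probability of a common subsequence of length $n-d$ is at most $\binom nd^2q^{-(n-d)}\leq n^{2d}\,2^{-(n-d)}$, which tends to $0$. Now apply (1).
\end{proof}

\section{Conclusion}

The nullarity found by Cerna and Buran does not depend on weakening, contraction or exchange. In a structural class, AU is finitary while the admitted types have at most one combinator each, and it is nullary as soon as one of them has two. Forbidding substitutions to discard arguments is therefore enough at order two only. At order three, the planar terms are the only structural class that remains finitary, and at order four none does. A finitary variant with nested variables at all types will need a restriction of a different kind.

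Two questions about individual problems remain open. Theorem~\ref{thm:words} rules out infinite minimal complete sets for words in $\Llin$ and $\Lrel$, but we do not know whether other inputs can have one. We also do not know whether the existence of $\mcsg^k_{\cL}(s,t)$ is decidable in these calculi when $k\geq3$.

\end{document}
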